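\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}

\begin{document}

\title{The total variation mixing time of an image restoration sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to within $O(N)$ iterations, the total variation mixing time of the random-scan sampler for the $N$-pixel restoration model of A. Gibbs (2004). It is the larger of $N\log N$ and one half of the Wasserstein mixing time. This holds on every pixel graph and at every strength of the prior, and the error term does not depend on the observed image. The upper bound of Jovanovski (2014) is thereby replaced with matching upper and lower bounds.
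\end{abstract}

\maketitle

\section{Introduction}

In the restoration model of A.L. Gibbs \cite{Gibbs}, a greyscale image is a point $x\in[0,1]^N$. Its pixels are the vertices of a graph on $V=\{1,\dots,N\}$, where $N\ge2$. We write $i\sim j$ for adjacency, $\Delta_i$ for the degree of $i$, and $\Delta=\max_i\Delta_i$. A prior of strength $\gamma$ penalizes differences between adjacent pixels, and one observes an image $y\in\mathbb{R}^N$ corrupted by Gaussian noise of variance $\sigma^2$. The posterior density on $[0,1]^N$ is
\[
\pi(x)\propto\exp\Big\{-\frac{1}{2\sigma^2}\sum_i(x_i-y_i)^2-\frac{\gamma^2}{2}\sum_{\langle i,j\rangle}(x_i-x_j)^2\Big\},
\]
the second sum running over edges. Given the other pixels, $x_i$ has density $\varphi_i(\cdot\mid b_i(x))$ on $[0,1]$, where
\[
\varphi_i(a\mid b)\propto e^{ba-q_ia^2/2},\qquad q_i=\sigma^{-2}+\Delta_i\gamma^2,\qquad b_i(x)=\sigma^{-2}y_i+\gamma^2\sum_{j\sim i}x_j .
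\]
If $P_i$ redraws pixel $i$ from this density, the Gibbs sampler is the chain with kernel $P=N^{-1}\sum_iP_i$. Our estimates involve the model only through
\[
q=\max_iq_i\qquad\text{and}\qquad\kappa=\sigma^2q=1+\Delta\gamma^2\sigma^2 .
\]

We compare two distances between probability measures. The Wasserstein distance $d_W(\mu,\nu)$ is the least value of $\E\sum_i|X_i-Z_i|$ over couplings of $X\sim\mu$ and $Z\sim\nu$. The total variation distance is $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The corresponding mixing times are
\[
t_W=\min\Big\{n:\sup_xd_W(P^n(x,\cdot),\pi)\le1\Big\},\qquad
t_{TV}(\epsilon)=\min\Big\{n:\sup_xd_{TV}(P^n(x,\cdot),\pi)\le\epsilon\Big\}.
\]

Gibbs, who weights each pixel by its degree, showed that the Wasserstein distance is at most $\epsilon$ after more than
\[
\vartheta(\epsilon)=\frac{\log(\epsilon/(\Delta N))}{\log(1-1/(\kappa N))}
\]
steps, which is about $\kappa N\log N$. Jovanovski converted this estimate by one-shot coupling (see also \cite{RR,MS}).

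\begin{thm}[\cite{Jov}]\label{thm:old}
Let $\zeta=\max_i|\sigma^{-2}y_i+\gamma^2\Delta|/q_i$, $L=\lceil N\log(2N/\epsilon)\rceil$, and
$\eta=[1-(1-\epsilon/2)^{1/L}]/(1+e^{q(\zeta+1)^2/2})$. Then $d_{TV}(P^n(x,\cdot),\pi)\le\epsilon$ for all $x$ and all $n>\vartheta(\eta^2)+L$.
\end{thm}

For fixed parameters and bounded data this is $(3\kappa+1+o(1))N\log N$ steps, and the bound grows quadratically with $\max_i|y_i|$. Huber \cite{Huber} had earlier given a total variation analysis for this model, together with a perfect sampler of mean running time $O(N\log N)$. More recently, Ascolani, Lavenant and Zanella \cite{ALZ} proved that random-scan samplers for log-concave targets contract relative entropy by a factor $1-\lambda/N$ per step. For the quadratic form above, $\lambda\in[1/\kappa,1]$ is the least eigenvalue of the precision matrix rescaled to have unit diagonal. From a start with relative entropy of order $N$, this rate gives $\lambda^{-1}N\log N$ steps.

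Matching lower bounds are known for related chains. For the Ising model on bounded-degree graphs at sufficiently high temperature, Lubetzky and Sly \cite{LS} located the mixing time where the squared magnetizations sum to one. Cutoff for the unconstrained free field was proved by Ganguly and Gheissari \cite{GG} in two dimensions, and by Bristiel \cite{Bri} in higher dimensions from superharmonic initial conditions. Those proofs use the fact that the chain is Gaussian given the order of updates, which is false once pixels are confined to $[0,1]$. The general criterion of Pedrotti and Salez \cite{PS} bounds the width of the mixing window but does not locate it. It also assumes that the law at positive times has a density, which fails here.

Our main result identifies $t_{TV}$ in terms of $t_W$.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on upper bounds for $\kappa$ and $q$, such that for every pixel graph, every $y\in\mathbb{R}^N$ and every $\epsilon\in(0,1)$,
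\[
\Big|\,t_{TV}(\epsilon)-\max\Big\{N\log N,\ \frac{t_W}{2}\Big\}\Big|\le CN\log\frac1{\epsilon(1-\epsilon)} .
\]
\end{thm}

Here $t_W$ is the actual Wasserstein mixing time. It depends on the graph and on $y$, and may be much smaller than $\vartheta(1)$. No smallness assumption is made on $\gamma$. In particular, for any fixed $\gamma$ and $\sigma$, the sampler has cutoff with window $O(N)$ along every sequence of bounded-degree graphs and observed images, even when the data are unbounded. We will also see that the theorem gives
\begin{equation}\label{eq:lambda}
t_{TV}(\epsilon)\le\max\Big\{1,\frac1{2\lambda}\Big\}N\log N+O(N).
\end{equation}

The first step of the proof yields a bound with explicit constants, which can be compared directly with Theorem \ref{thm:old}.

\begin{thm}\label{thm:explicit}
For every graph, every $y$ and every $x$, we have $d_{TV}(P^n(x,\cdot),\pi)\le\epsilon$ as soon as
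\[
n\ge\max\Big\{N\log\frac{2N}{\epsilon},\ \frac{\kappa N}{2}\Big(\log\frac{4N}{\epsilon^2}+q\Big)\Big\}.
\]
\end{thm}

Thus the coefficient $3\kappa+1$ drops to $\max\{1,\kappa/2\}$, and $\zeta$ disappears. Theorem \ref{thm:main} implies that no smaller coefficient depending only on $\kappa$ is possible.

Section \ref{sec:2} estimates transition densities and proves Theorem \ref{thm:explicit}. Section \ref{sec:3} compares the influence of a pixel under different initial images. Section \ref{sec:4} proves Theorem \ref{thm:main} and ends with remarks on its consequences and on the method.

\section{From couplings to densities}\label{sec:2}

Throughout, $C$ is a positive constant that depends only on upper bounds for $\kappa$ and $q$ and may change from line to line. Inequalities and absolute values of vectors and matrices are entrywise. We write $x^{i,a}$ for $x$ with its $i$th coordinate replaced by $a$.

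Put $\kappa_i=\sigma^2q_i\in[1,\kappa]$, $\rho=1-1/\kappa$, and
\[
K(i,j)=\gamma^2q_i^{-1}1_{i\sim j},\qquad Q=\operatorname{diag}(q_i)(I-K),\qquad G=\sum_{\ell\ge0}K^\ell .
\]
The row sums of $K$ are at most $\rho$, the matrix $Q$ is symmetric, and $Q\one=\sigma^{-2}\one$. Since $q_iK^\ell(i,j)=q_jK^\ell(j,i)$, we have
\begin{equation}\label{eq:G}
\sum_jG(i,j)\le\kappa,\qquad\sum_iq_iG(i,j)\le q\kappa,\qquad\sum_iG(i,j)\le\kappa^2 .
\end{equation}

Let $\mu_i(b)$ be the mean of $\varphi_i(\cdot\mid b)$, let $T_i(b,\xi)$ be its $\xi$-quantile, and let
\[
\tau_i(b,a)=\frac1{\varphi_i(a\mid b)}\int_0^a(\mu_i(b)-s)\varphi_i(s\mid b)\,ds
\]
be its Stein kernel. The next lemma is uniform in $b$, which is why $y$ never enters our constants.

\begin{lem}\label{lem:one}
For $b\in\mathbb{R}$, $a\in[0,1]$ and $\xi\in(0,1)$,
\[
|\partial_b\log\varphi_i(a\mid b)|\le1,\qquad\partial_bT_i=\tau_i(b,T_i)\in(0,1/q_i],\qquad|\partial_b\log\partial_bT_i|\le4 .
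\]
\end{lem}

\begin{proof}
We drop the index from $\varphi,\mu,\tau,T$. The first claim follows from $\partial_b\log\varphi=a-\mu$. Differentiating $\int_0^T\varphi=\xi$ gives $\partial_bT=\tau(b,T)$. This is positive because
\begin{equation}\label{eq:stein}
\tau(b,a)\varphi(a\mid b)=\int_0^a\!\int_a^1(s'-s)\varphi(s\mid b)\varphi(s'\mid b)\,ds'\,ds .
\end{equation}
If $h>0$ and $Z$ has density $\varphi(\cdot\mid b+q_ih)$, then $Z-h$ has density proportional to $e^{bs-q_is^2/2}$ on $[-h,1-h]$. This law is stochastically smaller than $\varphi(\cdot\mid b)$. Hence $T(b+q_ih,\xi)\le T(b,\xi)+h$, and $\partial_bT\le1/q_i$.

By the chain rule, $\partial_b\log\partial_bT$ is the value of $\partial_b\log\tau+\partial_a\tau$ at $a=T$. By \eqref{eq:stein}, the first term is an average of $(s-a)+(s'-\mu)$, so its modulus is at most $2$. The second term equals $\mu-a-\tau\,\partial_a\varphi/\varphi$. With $F=\int_0^a\varphi$, \eqref{eq:stein} gives $\tau\varphi\le\min\{F,1-F\}$. Bounding the concave function $\log\varphi$ by its tangent at $a$ gives $\min\{F,1-F\}\,|\partial_a\varphi|\le\varphi^2$. So the second term also has modulus at most $2$.
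\end{proof}

We couple all copies of the chain by common random numbers. An update of pixel $i$ carries an independent uniform \emph{mark} $\xi$ and sets $x_i$ to $T_i(b_i(x),\xi)$. By Lemma \ref{lem:one}, it preserves the order between images and replaces $|x-x'|$ by a vector at most $U_i|x-x'|$, where
\[
U_i=I-q_i^{-1}e_ie_i^{\top}Q
\]
is the identity matrix with row $i$ replaced by row $i$ of $K$.

A \emph{schedule} is a finite sequence $\omega=(i_1,\dots,i_n)$ of pixels, and $\bar\omega$ is its reversal. Put $M_\omega=U_{i_n}\cdots U_{i_1}$ and $u_\omega=M_\omega\one$. Since $QU_i=U_i^\top Q$ and $U_i\ge0$,
\begin{equation}\label{eq:M}
M_\omega^\top Q=QM_{\bar\omega},\qquad Qu_\omega\ge0,\qquad 0\le Ku_\omega\le u_\omega\le\one .
\end{equation}
The preservation of superharmonicity, $Qu_\omega\ge0$, is also used in \cite{Bri}.

Suppose that two processes in $[0,1]^N$ agree initially off a pixel $k$, and receive the same updates and marks at all other pixels. Since $KG=G-I$ and $G(k,k)\ge1$, induction over the updates shows that, whatever happens at $k$,
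\begin{equation}\label{eq:local}
|X-X'|\le G(\cdot,k)\qquad\text{and}\qquad|b_i(X)-b_i(X')|\le q_iG(i,k)\quad\text{at all times.}
\end{equation}
Both this bound and the bound by $U_i$ remain valid if some updates instead assign the same constant to the pixel in both copies.

Fix $z\in[0,1]^N$, and let $\Lambda$ be the set of pixels occurring in $\omega$. The \emph{pinned chain} starts at $x$ and follows $\omega$, except that the last update of each $i\in\Lambda$ assigns it the value $z_i$. Let $\beta_i$ be the value of $b_i$ at that update. After running the ordinary chain from $x$ along $\omega$, the pixels in $\Lambda$ have joint Lebesgue density
\begin{equation}\label{eq:f}
f_\omega(x)=f_\omega(x;z)=\E\prod_{i\in\Lambda}\varphi_i(z_i\mid\beta_i)
\end{equation}
at $(z_i)_{i\in\Lambda}$. To see this, integrate the joint density of all the draws over every draw except the last at each pixel. The same representation shows that $f_\omega$ is smooth and positive in $(x,z)$.

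\begin{lem}\label{lem:f}
\textup{(a)} $|\log f_\omega(x)-\log f_\omega(x')|\le\sum_{i\in\Lambda}q_i(M_\omega|x-x'|)_i$.

\textup{(b)} Let $k\in\Lambda$, and let $\omega'$ be obtained from $\omega$ by inserting and deleting occurrences of $k$. If $k$ occurs in $\omega'$, then $f_{\omega'}(x)\le e^{q\kappa}f_\omega(x)$. Otherwise
$\varphi_k(z_k\mid b_k(x))f_{\omega'}(x^{k,z_k})\le e^{q\kappa}f_\omega(x)$.
\end{lem}

\begin{proof}
Use common marks in \eqref{eq:f}, and recall that $\log\varphi_i$ is $1$-Lipschitz in $b$. In (a), let $\omega_i$ be the part of $\omega$ before the last update of $i$. The two values of $\beta_i$ differ by at most $q_i(KM_{\omega_i}|x-x'|)_i=q_i(M_\omega|x-x'|)_i$. In (b), they differ by at most $q_iG(i,k)$ for $i\ne k$, by \eqref{eq:local}. Any two values of $b_k$ differ by at most $\gamma^2\Delta_k\le q_kG(k,k)$. Now sum over $i$ and use \eqref{eq:G}.
\end{proof}

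Call $\omega$ \emph{complete} if $\Lambda=V$. Put $h_\omega(x,z)=f_\omega(x;z)/\pi(z)$ for complete $\omega$, and $h_\omega=0$ otherwise. Each $P_i$ is reversible and $h_\omega$ is continuous, so for complete $\omega$ and all $x,z$,
\begin{equation}\label{eq:rev}
h_\omega(x,z)=h_{\bar\omega}(z,x),\qquad\int h_\omega(x,z)\,\pi(dx)=1 .
\end{equation}
For a uniformly random schedule of length $n$, let $h_n=\E h_\omega$, and let $\alpha_n\ge1-Ne^{-n/N}$ be the probability that it is complete. The following lemma adapts the usual relation between $L^2$ distance and return probabilities \cite{LP} to a law with a singular part.

\begin{lem}\label{lem:half}
Let $\omega$ be uniform of length $n$, and let $m=\lfloor n/2\rfloor$. Let $\mathcal{C}$ be the event that the first $m$ terms and the last $m$ terms of $\omega$ both form complete schedules. Then
\[
d_{TV}(P^{n-m}(x,\cdot),\pi)\le1-\alpha_m+\tfrac12\big(\E[h_\omega(x,x);\mathcal{C}]-\alpha_m^2\big)^{1/2}.
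\]
\end{lem}

\begin{proof}
Put $h=h_m(x,\cdot)$ and $H=P^{n-2m}h$. Then $\pi(H)=\alpha_m$, and the measure $H\pi$ is dominated by $P^{n-m}(x,\cdot)$. So the distance is at most
\[
\pi((1-H)_+)\le1-\alpha_m+\tfrac12\big(\pi(H^2)-\alpha_m^2\big)^{1/2}.
\]
As an average of orthogonal projections on $L^2(\pi)$, the operator $P$ has spectrum in $[0,1]$. Hence $\pi(H^2)\le\pi(hP^{n-2m}h)$. By \eqref{eq:rev} and the Chapman--Kolmogorov equation, which holds pointwise by continuity, the last quantity is $\E[h_\omega(x,x);\mathcal{C}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Let $Y_n=q^{-1}\sum_iq_iu_\omega(i)$, where $\omega$ consists of the first $n$ pixels chosen. Updating $i$ lowers $Y_n$ by $\theta_i=(Qu_\omega)_i/q$. By \eqref{eq:M}, $\theta_i\in[0,1]$, and $\sum_i\theta_i=\kappa^{-1}\sum_iu_\omega(i)\ge Y_n/\kappa$. For $\beta\ge0$ we have $e^{-\beta\theta_i}\le1-\theta_i(1-e^{-\beta})$, and therefore
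\[
\E e^{\beta Y_{n+1}}\le\E e^{\beta'Y_n},\qquad\beta'=\beta-\frac{1-e^{-\beta}}{\kappa N}\ge0 .
\]
Convexity of the exponential gives $e^{\beta'}-1\le(e^\beta-1)e^{-1/(\kappa N)}$. Since $Y_0\le N$, induction on $n$ yields
\[
\E e^{\beta Y_n}\le\big(1+(e^\beta-1)e^{-n/(\kappa N)}\big)^N\qquad(\beta\ge0).
\]

By Lemma \ref{lem:f}(a) and \eqref{eq:rev}, a schedule of length $2n$ satisfies $h_\omega\le e^{qY_{2n}}$. Since $\PP(\mathcal{C})=\alpha_n^2$,
\[
\E[h_\omega(x,x);\mathcal{C}]-\alpha_n^2\le\E e^{qY_{2n}}-1\le e^s-1,\qquad s=Ne^{q-2n/(\kappa N)} .
\]
For $n$ as in the theorem and $\epsilon<1$, we have $1-\alpha_n\le\epsilon/2$ and $s\le\epsilon^2/4$, so $e^s-1\le\epsilon^2$. Lemma \ref{lem:half} completes the proof.
\end{proof}

\section{From one initial image to another}\label{sec:3}

So far we have replaced $\partial_bT_i$ by its upper bound $1/q_i$, which loses the true decay rate. To recover it, we keep the derivatives and work in continuous time.

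For $\Lambda\subseteq V$, update each pixel of $\Lambda$ at the rings of its own rate-one Poisson clock, and keep the other pixels fixed. Write $X_t^x$ for this process started at $x$, and $\LL_\Lambda=\sum_{i\in\Lambda}(P_i-I)$ for its generator. We omit $\Lambda$ when $\Lambda=V$. In that case the number $\mathcal{N}_t$ of rings in $[0,t]$ is Poisson with mean $Nt$, so
\begin{equation}\label{eq:poisson}
\E e^{\theta|\mathcal{N}_t-Nt|}\le2e^{\theta^2Nt}\qquad(0\le\theta\le1).
\end{equation}
Define
\[
S(x)=\sum_i\kappa_ix_i,\quad g_t=e^{t\LL}S,\quad D(t)=g_t(\one)-g_t(\zero),\quad D_n=P^nS(\one)-P^nS(\zero).
\]
Lemma \ref{lem:one} gives $0\le\mu_i'\le1/q_i$. Thus for $j\in\Lambda$,
\begin{equation}\label{eq:LS}
\partial_j\LL_\Lambda S=-\kappa_j+\gamma^2\sum_{i\in\Lambda,\ i\sim j}\kappa_i\mu_i'(b_i)\in[-\kappa_j,-1].
\end{equation}
So $\LL S+S$ is nondecreasing and $\LL S+S/\kappa$ is nonincreasing. As the dynamics preserves order,
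\begin{equation}\label{eq:Drate}
1-\frac1N\le\frac{D_{n+1}}{D_n}\le1-\frac1{\kappa N},\qquad D(t+s)\le e^{-s/\kappa}D(t).
\end{equation}

\begin{lem}\label{lem:tW}
We have $t_W\le\kappa N\log(\kappa N)+1$ and $C^{-1}\le D(t_W/N)\le C$.
\end{lem}

\begin{proof}
Let $W_n=\sup_xd_W(P^n(x,\cdot),\pi)$. Every copy of the chain, including a stationary one, lies between the copies started at $\zero$ and $\one$. Also, $S$ is $\kappa$-Lipschitz for the $\ell_1$ metric. Therefore
\begin{equation}\label{eq:WD}
W_n\le D_n\le2\kappa W_n .
\end{equation}
Since $N\le D_0\le\kappa N$, \eqref{eq:Drate} gives the bound on $t_W$ and shows that $1/2\le D_{t_W}\le2\kappa$. Next, $D(t)=\E D_{\mathcal{N}_t}$ and $|\log D_{n+1}-\log D_n|\le2/N$. Apply \eqref{eq:poisson} with $\theta=2/N$ and $t=t_W/N$, using Jensen's inequality for the lower bound. We find that $D(t_W/N)$ is within a factor $2e^{4t_W/N^2}\le C$ of $D_{t_W}$.
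\end{proof}

The \emph{influence} of a pixel $j\in\Lambda$ is the function
\[
w_j^{\Lambda,t}=\partial_je^{t\LL_\Lambda}S .
\]
Abbreviate the function $x\mapsto\tau_i(b_i(x),x_i)$ to $\tau_i$. For a family of functions $F=(F_j)_{j\in\Lambda}$, put
\[
F_j^{[i]}=1_{j\ne i}F_j+\gamma^21_{j\sim i}\,\tau_iF_i,\qquad(\mathcal{D}F)_j=\sum_{i\in\Lambda}\big(P_iF_j^{[i]}-F_j\big).
\]
Let $\nabla$ be the gradient in the coordinates of $\Lambda$. Differentiating the quantile representation of $P_i$ gives
\begin{equation}\label{eq:inter}
\nabla\LL_\Lambda=\mathcal{D}\nabla,\qquad\text{and hence}\qquad\partial_tw^{\Lambda,t}=\mathcal{D}w^{\Lambda,t}.
\end{equation}

We also need an expansion over paths, a nonlinear version of the backward random walk of \cite{GG}. A \emph{path} $\pp$ from $(j,0)$ to $(k,t)$, of length $\ell=\ell(\pp)$, consists of pixels $j=i_0\sim i_1\sim\dots\sim i_\ell=k$ in $\Lambda$ and times $0=s_0<s_1<\dots<s_\ell\le s_{\ell+1}=t$. We require that $i_m$ rings at $s_m$ for $1\le m\le\ell$, and that $i_m$ does not ring in $(s_m,s_{m+1}]$ for $0\le m\le\ell$. Reading backwards from $t$, one sees that a given sequence of pixels carries at most one path. It does so with probability $e^{-t}t^\ell/\ell!$, and this event depends only on the clocks of those pixels.

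If $\xi_m$ is the mark of the ring at $s_m$, define
\[
J^x(\pp)=\prod_{m=1}^\ell\gamma^2\partial_bT_{i_m}\big(b_{i_m}(X^x_{s_m}),\xi_m\big)\ \le\ J^*(\pp)=\prod_{m=1}^\ell K(i_m,i_{m-1}).
\]
Let $M_t$ and $u_t$ denote $M_\omega$ and $u_\omega$ for the schedule of rings in $[0,t]$. For $j,k\in\Lambda$, the entry $M_t(k,j)$ is the sum of $J^*$ over the paths from $(j,0)$ to $(k,t)$. The chain rule, and the symmetry of $q_kK^\ell(k,j)$, give
\begin{equation}\label{eq:paths}
w_j^{\Lambda,t}(x)=\E\sum_{\pp}\kappa_{i_\ell}J^x(\pp),\qquad
\E\sum_{\pp:\,\ell(\pp)=\ell}\kappa_{i_\ell}J^*(\pp)\le\kappa e^{-t}\frac{(\rho t)^\ell}{\ell!},
\end{equation}
where the sums are over paths from $(j,0)$ to time $t$. In particular $e^{-t}\le w_j^{\Lambda,t}\le\kappa$. We will use repeatedly that $t^\ell/\ell!\le e^{-\ell}$ when $\ell>e^2t$.

\begin{lem}\label{lem:mom}
Let $A\ge1$, and let $\hat\PP$ be a law for the clocks of $\Lambda$ on $[0,t]$. Suppose that $\hat\PP(E)\le A^{|\Lambda'|}\PP(E)$ whenever $E$ depends only on the clocks of a set $\Lambda'\subseteq\Lambda$. Then for $k\in\Lambda$ and $p\ge2$,
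\[
\hat\E\big[(M_t\one_\Lambda)_k^p\big]\le Ae^{-(1-A\rho^p)t}.
\]
\end{lem}

\begin{proof}
For $u\ge0$, Jensen's inequality gives $(Ku)_i^p\le\rho^{p-1}\sum_jK(i,j)u_j^p$. Applying this at each ring bounds $(M_t\one_\Lambda)_k^p$ by the sum of $\rho^{(p-1)\ell(\pp)}J^*(\pp)$ over paths ending at $(k,t)$. The $\hat\PP$-expectation of this sum is at most $\sum_\ell A^{\ell+1}\rho^{p\ell}e^{-t}t^\ell/\ell!$.
\end{proof}

For the rest of this section $\Lambda=V$. Put $\ow_j^t=\sup_xw_j^t(x)$ and $\uw_j^t=\inf_xw_j^t(x)$. The next lemma is a Harnack inequality with a small remainder.

\begin{lem}\label{lem:harnack}
For each $\eta>0$ there is $C_\eta$, depending only on $\eta$ and on upper bounds for $\kappa$ and $q$, such that for $r\in\{1,2\}$ and $t\ge0$,
\[
\|\ow^t\|_r\le C_\eta\|\uw^t\|_r+\eta\int_0^te^{-0.9s}\|\ow^{t-s}\|_r\,ds .
\]
\end{lem}

\begin{proof}
Fix $p\ge2$ with $\rho^p\le0.05$, and let $R\ge1$. Call the $m$th step of a path \emph{bad} if $u_{s_m-}(i_m)>R/m^2$. This notion depends only on the clocks. By \eqref{eq:M}, the values of $b_{i_m}$ at that step for two initial images $x,x'$ differ by at most $q\,u_{s_m-}(i_m)$. So by Lemma \ref{lem:one}, a path with no bad step satisfies $J^x\le e^{8qR}J^{x'}$. Together, such paths contribute at most $e^{8qR}\uw_j^t$ to $w_j^t(x)$.

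For the remaining paths we take a union bound over the bad step, bounding its indicator by $(m^2u_{s_m-}(i_m)/R)^p$. Suppose that this step occurs at a ring of $k$ at time $s$. Bound the weight up to and including this step by $J^*$. By the Markov property, the continuations have total conditional expected weight $w_k^{t-s}(X_s^x)\le\ow_k^{t-s}$. Summing over rings with the compensation formula for Poisson processes, we obtain
\begin{equation}\label{eq:renew}
\ow_j^t\le e^{8qR}\uw_j^t+R^{-p}\int_0^t\sum_k\Gamma_s(k,j)\,\ow_k^{t-s}\,ds,
\end{equation}
where
\[
\Gamma_s(k,j)=\E\Big[u_s(k)^p\sum_iK(k,i)\sum_{\pp:(j,0)\to(i,s)}(\ell(\pp)+1)^{2p}J^*(\pp)\Big].
\]
From $I\le G$ and $U_iG\le G$ we get $M_s\le G$, and so $KM_s\le G$. Lemma \ref{lem:mom} with $A=1$ gives $\E u_s(k)^p\le e^{-0.95s}$. Splitting the paths at length $e^2s$,
\[
\Gamma_s(k,j)\le(e^2s+1)^{2p}e^{-0.95s}G(k,j)+e^{-s}\sum_\ell(\ell+1)^{2p}e^{-\ell}K^{\ell+1}(k,j)\le Ce^{-0.9s}G(k,j).
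\]
By \eqref{eq:G}, $G^\top$ has norm at most $\kappa^2$ on both $\ell_1$ and $\ell_2$. Take norms in \eqref{eq:renew} and choose $R$ large.
\end{proof}

We can now control the largest influences by $D$. Set
\[
\Psi(t)=D(t)+Ne^{-0.8t},\qquad\text{so that}\qquad\Psi(t+s)\le e^{-0.8s/\kappa}\Psi(t).
\]

\begin{lem}\label{lem:norms}
For $0\le s\le t$, we have $\|\ow^{t-s}\|_1\le Ce^{0.8s}\Psi(t)$ and $\|\ow^t\|_2^2\le C\Psi(2t)$.
\end{lem}

\begin{proof}
Let $\operatorname{Cov}_i$ denote covariance under $\pi$ given all pixels other than $i$. The Dirichlet form of $\LL$ is $\mathcal{E}(F,F')=\sum_i\pi(\operatorname{Cov}_i(F,F'))$. Define
\[
B(t)=\mathcal{E}(S,g_t),\qquad\Phi(t)=\max\{B(t),\kappa^2Ne^{-0.8t}\},\qquad\Phi_r(t)=\Phi(rt)^{1/r}.
\]
By the spectral theorem, $B$ is a positive mixture of exponentials. Also $B(0)\le\kappa^2N$. Thus $e^{0.8t}\Phi(t)$ is convex and is smallest at $t=0$, so it is nondecreasing. It follows that
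\begin{equation}\label{eq:Phi}
\Phi_r(t-s)\le e^{0.8s}\Phi_r(t).
\end{equation}

Let $c_i(t)=\pi(\tau_iw_i^t)\ge0$. Integration by parts in $x_i$ shows that $c_i(t)=\pi(\operatorname{Cov}_i(x_i,g_t))$, and that $\pi(\tau_i)=\pi(\operatorname{Cov}_i(x_i,x_i))\le1$. Hence $B(t)=\sum_i\kappa_ic_i(t)$. Using also the Cauchy--Schwarz inequality and reversibility, we get
\begin{equation}\label{eq:c}
\|c(t)\|_1\le B(t)\le\kappa\|\ow^t\|_1,\qquad\|c(t)\|_2^2\le\mathcal{E}(g_t,g_t)=B(2t).
\end{equation}
Integrating \eqref{eq:inter} against $\pi$ gives $\frac{d}{dt}\pi(w_j^t)=-\pi(w_j^t)+\gamma^2\sum_{i\sim j}c_i(t)$. Since $\gamma^2\Delta\le q$ and $\uw_j^t\le\pi(w_j^t)$, for $r\in\{1,2\}$ we have
\[
\|\uw^t\|_r\le\kappa N^{1/r}e^{-t}+q\int_0^te^{-s}\|c(t-s)\|_r\,ds\le(1+5q)\Phi_r(t).
\]

Let $H=\sup_{s\le t}\|\ow^s\|_r/\Phi_r(s)$, which is finite. Lemma \ref{lem:harnack} with $\eta=1/20$, together with \eqref{eq:Phi}, gives $H\le C+H/2$. Hence there is a constant $C_1$ such that
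\begin{equation}\label{eq:wPhi}
\|\ow^t\|_r\le C_1\Phi_r(t)\qquad(t\ge0,\ r\in\{1,2\}).
\end{equation}
Integrating $\nabla g_t$ along the segment from $\zero$ to $\one$ shows that $\|\uw^t\|_1\le D(t)$. A second use of Lemma \ref{lem:harnack}, with \eqref{eq:Phi}--\eqref{eq:wPhi}, now gives
\[
B(t)\le\kappa C_\eta D(t)+10\kappa\eta C_1\Phi(t).
\]
Choosing $\eta=1/(20\kappa C_1)$ yields $\Phi\le C\Psi$. Both claims follow from \eqref{eq:Phi} and \eqref{eq:wPhi}.
\end{proof}

\section{From $d_W$ at time $2t$ to $d_{TV}$ at time $t$}\label{sec:4}

We will bound the logarithmic gradient of the transition density by the influences. For this we need to know how an influence responds when a single pixel is altered or frozen.

\begin{lem}\label{lem:w}
For $j\in\Lambda$, $t\ge0$ and $x,a\in[0,1]^N$, we have $(\mathcal{D}w^{\Lambda,t})_j\le0$ and
\begin{align}
\sum_{i\in\Lambda}\big(w_j^{\Lambda,t}(x)-w_j^{\Lambda,t}(x^{i,a_i})\big)_+&\le C(1+t)\,w_j^{\Lambda,t}(x),\label{eq:w1}\\
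\sum_{i\in\Lambda\setminus j}\big(w_j^{\Lambda\setminus i,t}(x^{i,a_i})-w_j^{\Lambda,t}(x)\big)_+&\le Ce^{-t/(2\kappa)}.\label{eq:w2}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:inter}, $(\mathcal{D}w^{\Lambda,t})_j=\partial_je^{t\LL_\Lambda}\LL_\Lambda S$. This is nonpositive by \eqref{eq:LS} and preservation of order.

In each sum, the $i$th term compares two processes to which \eqref{eq:local} applies. By Lemma \ref{lem:one}, the weights $J,J'$ that they give to a common path satisfy
\[
|\log J-\log J'|\le\theta_i(\pp):=4q\sum_{m=1}^{\ell}G(i_m,i),\qquad\sum_i\theta_i(\pp)\le4q\kappa\,\ell(\pp).
\]
Since $(J-J')_+\le\theta_iJ$, the left side of \eqref{eq:w1} is at most $4q\kappa\,\E\sum_\pp\ell(\pp)\kappa_{i_\ell}J^x(\pp)$. Splitting at length $e^2t$ and using \eqref{eq:paths}, this is at most
\[
4q\kappa\Big(e^2t\,w_j^{\Lambda,t}(x)+\kappa e^{-t}\sum_\ell\ell e^{-\ell}\Big).
\]
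As $w_j^{\Lambda,t}\ge e^{-t}$, this proves \eqref{eq:w1}.

Every path for $\Lambda\setminus i$ is a path for $\Lambda$, and $(J'-J)_+\le\theta_iJ^*$. So by \eqref{eq:paths}, the left side of \eqref{eq:w2} is at most $4q\kappa^2e^{-t}\sum_\ell\ell(\rho t)^\ell/\ell!\le4q\kappa^2te^{-t/\kappa}$.
\end{proof}

\begin{lem}\label{lem:density}
For $t\ge1$ and all $x,z\in[0,1]^N$, we have $\E h_{\mathcal{N}_t}(x,z)\le e^{C\Psi(t)}$.
\end{lem}

\begin{proof}
Fix $z$. Let $\omega$ be the schedule of rings of $\Lambda$ in $[0,t]$, and define
\[
f_t^\Lambda(x)=\E\big[f_\omega(x);\ \text{every pixel of $\Lambda$ occurs in $\omega$}\big],\qquad f_t^\emptyset=1 .
\]
Then $f_t^V(x)=\pi(z)\E h_{\mathcal{N}_t}(x,z)$. The functions $f_\omega$ and their gradients are bounded uniformly in $\omega$, so the Poisson series defining $f_t^\Lambda$ may be differentiated termwise in $t$ and $x$. We suppress $\Lambda$ and $t$ when they are clear. Decompose according to the first pixel updated, and according to whether it is updated again. This gives
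\begin{equation}\label{eq:back}
\partial_tf=\sum_{i\in\Lambda}(P_if-f+\nu_if),\qquad
\nu_i(x)=e^{-t}\varphi_i(z_i\mid b_i(x))\frac{f_t^{\Lambda\setminus i}(x^{i,z_i})}{f_t^\Lambda(x)} .
\end{equation}

\emph{Preliminary bounds.} Let $t\ge1$ and $A=2e^{q\kappa}$. A given clock rings in $[0,t]$ with probability at least $1/2$. So the second part of Lemma \ref{lem:f}(b) gives
\begin{equation}\label{eq:nu}
\nu_i\le Ae^{-t}.
\end{equation}
Let $\hat\PP$ be the law of the clocks with $\PP$-density $f_\omega(x)/f_t^\Lambda(x)$ on the event that all of $\Lambda$ rings, and density zero elsewhere. It satisfies the hypothesis of Lemma \ref{lem:mom}. Indeed, let $E$ depend only on the clocks of $\Lambda'$. Replace these clocks, one at a time, by independent copies conditioned to ring. The first part of Lemma \ref{lem:f}(b) then gives
\[
(1-e^{-t})^{|\Lambda'|}\,\hat\PP(E)\le e^{q\kappa|\Lambda'|}\,\PP(E).
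\]
The time reversal of $\hat\PP$ satisfies the same hypothesis.

For $j\in\Lambda$, column $j$ of $M_\omega$ is supported on $\Lambda$, where $Q\one_\Lambda\ge\sigma^{-2}$. By Lemma \ref{lem:f}(a) and \eqref{eq:M},
\[
|\partial_j\log f_\omega|\le q\sigma^2(M_\omega^\top Q\one_\Lambda)_j=\kappa(QM_{\bar\omega}\one_\Lambda)_j\le q\kappa(M_{\bar\omega}\one_\Lambda)_j .
\]
Now $\partial_j\log f=\hat\E[\partial_j\log f_\omega]$. Apply Lemma \ref{lem:mom} to the reversed clocks, with $p$ so large that $A\rho^p\le1/2$. We obtain
\begin{equation}\label{eq:delta}
|\partial_j\log f_t^\Lambda|\le q\kappa(Ae^{-t/2})^{1/p}\le Ce^{-t/C}\qquad(j\in\Lambda,\ t\ge1).
\end{equation}

\emph{The equation for the gradient.} For a family $F=(F_j^\Lambda)_{j\in\Lambda\subseteq V}$ of continuous functions, define
\[
(\mathcal{B}_tF)_j^\Lambda(x)=(\mathcal{D}F^\Lambda)_j(x)+e^{-t}\sum_{i\in\Lambda\setminus j}\varphi_i(z_i\mid b_i(x))\,F_j^{\Lambda\setminus i}(x^{i,z_i}).
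\]
The operator $\mathcal{B}_t+NI$ is bounded, is continuous in $t$, and preserves nonnegativity. Picard iteration for $e^{Nt}F_t$ therefore gives a comparison principle: if $F_1\ge0$ and $(\partial_t-\mathcal{B}_t)F_t\ge0$ for $t\ge1$, then $F_t\ge0$ for $t\ge1$.

Differentiate \eqref{eq:back} in $x_j$. The term $\nu_jf$ does not depend on $x_j$. The only terms not accounted for by $\mathcal{B}_t\nabla f$ come from differentiating $\varphi_i(z_i\mid b_i(x))$ for $i\sim j$. By Lemma \ref{lem:one} and \eqref{eq:nu},
\begin{equation}\label{eq:source}
\big|((\partial_t-\mathcal{B}_t)\nabla f)_j\big|\le\gamma^2\sum_{i\in\Lambda,\ i\sim j}\nu_if\le qAe^{-t}f .
\end{equation}

\emph{A supersolution.} Put
\[
v_j^{\Lambda,t}=w_j^{\Lambda,t}+\int_0^te^{-s}w_j^{\Lambda,t-s}\,ds .
\]
Then $\partial_tv_j=(\mathcal{D}v)_j+\kappa_je^{-t}$ and $v_j\ge e^{-t}$. By integration, all three conclusions of Lemma \ref{lem:w} hold with $v$ in place of $w$. Expanding with \eqref{eq:back}, we find that at the point $x$,
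\begin{align*}
\frac{((\partial_t-\mathcal{B}_t)(fv))_j}{f}
={}&\kappa_je^{-t}+\nu_jv_j-\sum_{i\in\Lambda\setminus j}\nu_i\big(v_j^{\Lambda\setminus i}(x^{i,z_i})-v_j(x)\big)\\
&-\sum_{i\in\Lambda}\int_0^1\Big(\frac{f(x^{i,a})}{f(x)}-1\Big)\big(v_j^{[i]}(x^{i,a})-v_j(x)\big)\varphi_i(a\mid b_i(x))\,da .
\end{align*}
By \eqref{eq:nu} and \eqref{eq:w2}, the first sum is at most $Ce^{-t}e^{-t/(2\kappa)}\le Ce^{-t/(2\kappa)}v_j$. In the second sum, $|f(x^{i,a})/f(x)-1|\le Ce^{-t/C}$ by \eqref{eq:delta}. Moreover,
\begin{align*}
\sum_{i\in\Lambda}\int_0^1\big|v_j^{[i]}(x^{i,a})-v_j(x)\big|\varphi_i\,da
&=(\mathcal{D}v)_j+2\sum_{i\in\Lambda}\int_0^1\big(v_j(x)-v_j^{[i]}(x^{i,a})\big)_+\varphi_i\,da\\
&\le C(1+t)v_j .
\end{align*}
Here we used $\mathcal{D}v\le0$, $v_j^{[j]}=0$, $v_j^{[i]}\ge v_j$ for $i\ne j$, and \eqref{eq:w1}. Consequently there is a function $\delta(t)=Ce^{-t/C}$ such that
\begin{equation}\label{eq:super}
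((\partial_t-\mathcal{B}_t)(fv))_j\ge e^{-t}f-\delta(t)fv_j\qquad(t\ge1).
\end{equation}

Let $H(t)=H_1\exp\int_1^t\delta$. By \eqref{eq:delta} and $v_j^{\Lambda,1}\ge e^{-1}$, we can choose the constant $H_1\ge qA$ so that $H_1fv\ge|\nabla f|$ at $t=1$. By \eqref{eq:source} and \eqref{eq:super}, the comparison principle applies to both $Hfv+\nabla f$ and $Hfv-\nabla f$. Since $H(t)\le C$, we conclude that
\[
|\partial_j\log f_t^V|\le Cv_j^{V,t}\qquad(t\ge1).
\]
By Lemma \ref{lem:norms}, the oscillation of $\log f_t^V$ over $[0,1]^N$ is therefore at most
\[
C\|\ow^t\|_1+C\int_0^te^{-s}\|\ow^{t-s}\|_1\,ds\le C\Psi(t).
\]
Finally, \eqref{eq:rev} gives $\int f_t^V\,d\pi\le\pi(z)$, so $f_t^V\le e^{C\Psi(t)}\pi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $t_0=\max\{\log N,t_W/(2N)\}$. By Lemma \ref{lem:tW}, $t_0\le CN$ and $\Psi(2t_0)\le C$. Let $R\ge1$. Taking $\theta=1/(4N)$ in \eqref{eq:poisson}, we get
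\begin{equation}\label{eq:tail}
\PP\big[|\mathcal{N}_t-Nt|>RN\big]\le2e^{-R/4+t/(16N)}\le Ce^{-R/8}\qquad(t\le2t_0+4R).
\end{equation}

\emph{Upper bound.} Fix $x$, and let $t=2t_0+4R$. By Lemma \ref{lem:density}, $\E h_{\mathcal{N}_t}(x,x)\le1+Ce^{-R/C}$. If $R$ exceeds a suitable constant, \eqref{eq:tail} shows that some integer $n$ with $|n-Nt|\le RN$ satisfies $h_n(x,x)\le1+Ce^{-R/C}$. With $m=\lfloor n/2\rfloor$ we have
\[
N(t_0+R)\le m\le n-m\le N(t_0+3R).
\]
In particular $1-\alpha_m\le e^{-R}$, and Lemma \ref{lem:half} gives $d_{TV}(P^{n-m}(x,\cdot),\pi)\le Ce^{-R/C}$. The distance to $\pi$ is nonincreasing in time, and $x$ was arbitrary. Taking $R=C\log(2/\epsilon)$ gives $t_{TV}(\epsilon)\le N(t_0+3R)$.

\emph{Lower bound.} We show that $t_{TV}(\epsilon)\ge N(t_0-3R)$ for $R=C\log(2/(1-\epsilon))$, and may assume that $t_0>3R$. We first find $t\in[t_0-2R,t_0]$ and $x$ such that the law of $X_t^x$ is at total variation distance at least $1-Ce^{-R/C}$ from $\pi$.

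If $t_0\le\log N+R$, take $t=\log N-R$ and any $x$. With probability at least $1-\exp(-e^R)$, some clock has not yet rung. On that event $X_t^x$ lies in the $\pi$-null set of images that share a coordinate with $x$.

Otherwise $t_0=t_W/(2N)$, and we take $t=t_0-R\ge\log N$. By Lemma \ref{lem:tW} and \eqref{eq:Drate}, $D(2t)\ge e^{2R/\kappa}/C$. Hence $\Psi(2t)\le D(2t)+1\le CD(2t)$. We use $g_t$ as a test function. Since $\E g_t(X_t^x)=g_{2t}(x)$, there is $x\in\{\zero,\one\}$ with
\[
|\E g_t(X_t^x)-\pi(g_t)|\ge D(2t)/2 .
\]
To estimate the variances, put
\[
\mathcal{V}_s(x')=\big(\LL g_s^2-2g_s\LL g_s\big)(x')=\sum_i\int_0^1\big(g_s((x')^{i,a})-g_s(x')\big)^2\varphi_i(a\mid b_i(x'))\,da\le\|\ow^s\|_2^2 .
\]
Differentiation along the semigroup gives
\[
\operatorname{Var}g_t(X_t^x)=\int_0^t\big(e^{(t-s)\LL}\mathcal{V}_{t+s}\big)(x)\,ds,\qquad\operatorname{Var}_\pi g_t=\int_0^\infty\pi(\mathcal{V}_{t+s})\,ds,
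\]
where the second identity uses that the oscillation $D(s)$ of $g_s$ tends to zero. By Lemma \ref{lem:norms}, both variances are at most $C\int_t^\infty\Psi(2s)\,ds\le CD(2t)$. Chebyshev's inequality shows that the distance is at least $1-C/D(2t)\ge1-Ce^{-R/C}$, as required.

In either case, let $n=\lfloor N(t-R)\rfloor$. The distance at continuous time $t$ is at most $\PP[\mathcal{N}_t<n]+d_{TV}(P^n(x,\cdot),\pi)$. By \eqref{eq:tail} and the choice of $R$,
\[
d_{TV}(P^n(x,\cdot),\pi)\ge1-Ce^{-R/C}>\epsilon .
\]
Therefore $t_{TV}(\epsilon)\ge n+1\ge N(t_0-3R)$.
\end{proof}

\begin{rem*}
We verify the two consequences stated in the introduction. The matrix $I-K$ is self-adjoint for the weights $\kappa_i$, its least eigenvalue is $\lambda$, and its spectrum lies in $[1/\kappa,2]$. For $\omega$ uniform of length $n$ we have $\E u_\omega=(I-(I-K)/N)^n\one$. Hence $D_n\le\E S(u_\omega)\le\kappa N(1-\lambda/N)^n$, and \eqref{eq:lambda} follows from \eqref{eq:WD} and Theorem \ref{thm:main}.

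For sharpness, fix $\Delta\ge1$ and $\kappa>\kappa'\ge1$, and take $\Delta$-regular graphs with $y_i=1/2$ for all $i$. Then $b_i/q\in[\frac1{2\kappa},1-\frac1{2\kappa}]$. Since $\mu_i'$ is the conditional variance, $q\mu_i'(b_i)\to1$ uniformly as $q\to\infty$ with $\kappa$ fixed. For a large fixed $q$, \eqref{eq:LS} then gives $\partial_j\LL S\ge-\kappa/\kappa'$, so $D_n\ge\kappa N(1-1/(\kappa'N))^n$. By \eqref{eq:WD} and Theorem \ref{thm:main},
\[
t_{TV}(\epsilon)\ge\max\{1,\kappa'/2\}N\log N-O(N).
\]
\end{rem*}

\begin{rem*}
As in one-shot coupling \cite{RR,MS,Jov}, the regularity of a single update is what turns closeness of images into closeness of laws. Here that regularity is used at the last update of each pixel, so no additional round of updates is needed. It is also used to bound a ratio of densities, which allows reversibility to halve the time. Lemmas \ref{lem:norms} and \ref{lem:density} show that this can be done at the true Wasserstein rate.

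The constant in Theorem \ref{thm:main} is large, and we have not tried to optimize it; Theorem \ref{thm:explicit} is the statement suited to numerical bounds. We give no closed formula for $t_W$. By \eqref{eq:WD}, however, it can be estimated for a given image by running two copies of the sampler with common random numbers, one from the black image and one from the white image.
\end{rem*}

\end{document}
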